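# Designing Optimal Multi-Level Rating Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform collects $k$ ratings of each item on a scale with $D+1$ levels and uses them to rank the items. It chooses how the rating distribution improves with quality, and how ratings are aggregated. We determine the best achievable ranking error as $k\to\infty$, without discretizing quality. First, if a better rating may never lower an item's score, the optimal Kendall error is $(4+o(1))/(\pi^{3/2}D\sqrt k)$. The plain average attains it with a closed-form design, so one five-star rating is worth sixteen binary ratings. Second, without that requirement, the optimal error has exact order $k^{-1+2^{-D}}(\log k)^{1/2-2^{-D}}$. Every added level then improves the exponent, which is $3/4$ for three levels and $15/16$ for five. Third, for raters with noise level $\sigma$, above an explicit threshold, four levels give the optimal order $\sqrt{\sigma/k}$, which is as good as observing every rater's private standards. The results cover a family of weighted objectives. We also prove a convergence conjecture of Garg and Johari, and show that for Kendall's $\tau$ and Spearman's $\rho$ their limiting design is optimal only under uniform matching.

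## 1 Introduction

Some platforms ask for a thumbs up or down, and others ask for one to five stars. Most then rank items by something close to the average response. We study how much these two choices matter.

Garg and Johari [1] posed the choice of a rating system as an optimization problem. Through the wording of its questions, a platform influences the probability $\beta(\theta)$ that an item of quality $\theta$ is rated positively. It wants the ranking by observed score to approach the true ranking quickly. They solved a version of this problem with three restrictions: ratings are binary, scores are averages, and $\beta$ is a step function judged by a large deviations rate. They regarded the problem without discretization as intractable, and the multi-level problem as much harder than the binary one. We remove all three restrictions.

**The first question is:** *what is the best system in which a better rating never hurts an item?* Such aggregation rules include averages with any increasing point values, medians, trimmed means and recency-weighted averages. We show that none of them beats the plain average to leading order, and we give the optimal design explicitly.

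**The second question is:** *what is the best system of any kind?* One might expect every fixed scale to give an error of order $k^{-1/2}$. This is true only for binary scales.

As an example, take three levels $0,1,2$. Let an item be rated at least $1$ with probability $\theta$. Let it be rated $2$ with probability equal to $\theta$ rounded down to a multiple of a small number $S$. Better items get stochastically better ratings. The fraction of nonzero ratings locates $\theta$ to within about $k^{-1/2}$. The middle answer has probability $\theta\bmod S$, and because it is rare, its frequency has standard deviation at most $\sqrt{S/k}$. If $S$ is slightly larger than $k^{-1/2}$, the two readings together locate $\theta$ to within about $k^{-3/4}$. The price is that changing a rating from $1$ to $2$ typically *lowers* the score. We show that an iterated form of this design is optimal, including its logarithmic factor, and that the price is unavoidable.

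For Kendall's $\tau$, the optimal errors $1-\tau$ are as follows.

| Levels | Monotone aggregation | Arbitrary aggregation |
|---|---|---|
| 2 | $\approx 0.718\,k^{-1/2}$ | $\approx 0.718\,k^{-1/2}$ |
| 3 | $\approx 0.359\,k^{-1/2}$ | $\Theta(k^{-3/4}\log^{1/4}k)$ |
| 5 | $\approx 0.180\,k^{-1/2}$ | $\Theta(k^{-15/16}\log^{7/16}k)$ |

The contributions are organized as follows.

**The optimal monotone system.** Section 3.2 gives the sharp constant and the optimal design for general objectives, and for averages under general matching rates. It also settles the limit of the designs in [1].

**The optimal unrestricted system.** Section 3.3 gives matching upper and lower bounds for every number of levels.

**Implementation with noisy raters.** Section 4 shows that the advantage persists, in a quantified form, when raters perceive quality with error.

## 2 Related work

The model and objective come from [1]. A companion paper [2] compares given multi-level scales by large deviations rates, and finds in its data that optimizing point values matters less than choosing the scale. Theorem 3.1 is a theoretical counterpart of that finding.

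The closest later work is by Shan, Sun and Wang [3]. They assign different binary scales to different raters, and show that $k$ coordinated scales give Kendall error $1/(k+1)$. For a single scale they give numerical solutions and a lower bound of order $1/k$ on the error. We keep a single scale, with identically distributed ratings, and find its true error for every number of levels. Villemaud, Sankagiri and Grossglauser [4] study binary raters with private thresholds who can each be queried about many items. Other papers compare coarse and fine feedback under a fixed response model [5, 6, 7]. To our knowledge, no earlier work optimizes jointly over multi-level designs and aggregation rules.

Several of our tools are borrowed. The binary sine-shaped response is known to minimize the worst-case Cramér–Rao bound among identical one-bit quantizers [8, 9]. Decoding a number from nested periodic measurements is familiar from analog coding and neural coding [10, 11]. Our lower bound for monotone rules builds on the Margulis–Russo formula and the level-one bound for Boolean functions [12]. It averages over pairs at a fixed distance, as Ziv–Zakai bounds do [13]. Lemma A.4 is in the spirit of the Diaconis–Graham inequality [14]. The main new ingredients are a sharp bound on how fast any monotone statistic can respond to quality, and a count of the distinguishable distributions along a stochastically increasing path.

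## 3 Model and optimization

### 3.1 Model and problem specification

**Items and ratings.** Qualities $\theta$ are uniform on $[0,1]$. A rating $y$ lies in $\{0,\dots,D\}$, so $D=1$ is binary and $D=4$ is five stars. A *design* consists of nondecreasing functions
$$\beta_j(\theta)=\Pr(y\ge j\mid\theta),\qquad 1\ge\beta_1\ge\dots\ge\beta_D\ge0 .$$
Write $p_j(\theta)=\Pr(y=j\mid\theta)$, and let $\mu(\theta)=\sum_{j=1}^D\beta_j(\theta)$ be the mean rating. A design is *likelihood ratio ordered* if, for all $\theta_1>\theta_2$, the ratio $p_j(\theta_1)/p_j(\theta_2)\in[0,\infty]$ is nondecreasing over the levels $j$ at which it is not $0/0$. All binary designs have this property.

**Matching.** By time $k$, an item has $n_k(\theta)=\lfloor kg(\theta)\rfloor$ independent ratings. The function $g:[0,1]\to(0,1]$ is continuous and nondecreasing.

**Aggregation.** When $g\equiv1$, a *rule* is any function $F:\{0,\dots,D\}^k\to\mathbb R$. Its value on an item's ratings is the score $x_k(\theta)$. The rule is *monotone* if it is nondecreasing in each rating. For nonconstant $g$ we consider only the average rating, since a general rule could read $\theta$ from $n_k(\theta)$.

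**Platform objective.** For independent items with $\theta_1>\theta_2$, let
$$\bar P_k(\theta_1,\theta_2)=2\Pr\big(x_k(\theta_1)<x_k(\theta_2)\big)+\Pr\big(x_k(\theta_1)=x_k(\theta_2)\big).$$
The platform minimizes
$$\mathcal E_k=\int_{\theta_1>\theta_2}w(\theta_1,\theta_2)\,\bar P_k(\theta_1,\theta_2)\,d\theta_1d\theta_2 .$$
When $w$ integrates to one, this is $1-W_k$ in the notation of [1]. We take
$$w(\theta_1,\theta_2)=(\theta_1-\theta_2)^{\alpha-1}h(\theta_1,\theta_2),\qquad\alpha\ge1 .$$
Here $h$ is continuous on the closed triangle, positive almost everywhere, and not identically zero on the diagonal. Kendall's $\tau$ has $\alpha=1$, $h=2$, and Spearman's $\rho$ has $\alpha=2$, $h=6$. The top-, bottom- and extreme-weighted objectives of [1] are also included.

**Conventions.** Designs and rules may depend on $k$, so the lower bounds cover every discretization. Positive constants $c,C$, and the constants in $O(\cdot)$ and $\Theta(\cdot)$, depend only on $D,w,g$. The variable $Z$ is standard normal, with distribution function $\Phi$.

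### 3.2 Optimal design under monotone aggregation

For a nondecreasing map $Q$ of $[0,1]$ onto itself, define
$$\beta^Q_j(\theta)=\sin^2\!\Big(\frac\pi2\,\big[DQ(\theta)-j+1\big]_0^1\Big),$$
where $[\cdot]_0^1$ clips to $[0,1]$. Each item receives at most two adjacent rating values, and the design is likelihood ratio ordered. Set
$$\lambda(\theta)=\Big(\frac{h(\theta,\theta)}{g(\theta)^{\alpha/2}}\Big)^{1/(\alpha+1)},\qquad c_\alpha=\frac{\mathbb E|Z|^\alpha}{\alpha}\Big(\frac{\sqrt2}{\pi}\Big)^\alpha .$$

**Theorem 3.1.** *Minimize over any one of the following classes:*

*(a) all designs with the average rating, for any $g$;*

*(b) all designs and all monotone rules, for $g\equiv1$;*

*(c) all likelihood ratio ordered designs and all rules, for $g\equiv1$.*

*In each case,*
$$\inf\mathcal E_k=(1+o(1))\,\frac{c_\alpha\big(\int_0^1\lambda\big)^{\alpha+1}}{(D^2k)^{\alpha/2}} .$$
*If $\lambda>0$ everywhere, this is attained by the average rating and the design $\beta^Q$ with $Q'\propto\lambda$. Otherwise $Q'\propto\lambda+\eta$ approaches the optimal constant as $\eta\downarrow0$.*

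The proof is in Appendix A.1–A.3. Its central step bounds the sensitivity of every monotone statistic, uniformly over designs, including designs that use some levels very rarely.

Thus $k$ ratings on $D+1$ levels are worth $D^2k$ binary ratings, whatever the objective and the matching rates. Under uniform matching, the optimal errors are
$$1-\tau\sim\frac{4}{\pi^{3/2}D\sqrt k},\qquad 1-\rho\sim\frac{6}{\pi^2D^2k}.$$

**The limit of the discretized designs.** Let $D=1$, and let $\beta_M$ be the optimal $M$-step design of [1], with steps $[s_i,s_{i+1})$. Put $q_M=i/M$ on the $i$th step. Assuming that $q_M$ converges uniformly, [1, Appendix B.4] proves convergence of $\beta_M$ along geometric subsequences when $g$ is constant. It conjectures convergence of the whole sequence for general $g$, and asks whether the limit is optimal in some sense.

**Corollary 3.1.** *If $q_M\to q$ uniformly, then $\beta_M\to\beta^Q$ uniformly, where*
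$$Q(\theta)=\int_0^\theta g^{-1/2}\,dq\Big/\int_0^1g^{-1/2}\,dq .$$
*For Kendall's $\tau$ and Spearman's $\rho$, this limit attains the optimal constant if and only if $g$ is constant. For Kendall's $\tau$ and every $g$, it has the same leading error as the design $\sin^2(\pi\theta/2)$, which ignores matching.*

For Kendall's $\tau$, the large deviations criterion leads to $Q'\propto g^{-1/2}$, while the optimum is $Q'\propto g^{-1/4}$.

### 3.3 Optimal design under arbitrary aggregation

**Theorem 3.2.** *Let $g\equiv1$ and $D\ge1$. Over all designs and all rules,*
$$\inf\mathcal E_k=\Theta(\delta_k^{\alpha}),\qquad\text{where}\quad\delta_k=k^{-1+2^{-D}}(\log k)^{\frac12-2^{-D}} .$$

The proof is in Appendix A.5–A.7. The harder direction is the lower bound. A design may switch between levels arbitrarily often and at many scales, and the logarithm comes from rare confusions between distant items.

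**The optimal system.** Put $\ell=\log k$ and $T_j=(\ell/k)^{1-2^{-j}}$, so that
$$T_0=1,\qquad T_j^2=T_{j-1}\,\ell/k,\qquad\delta_k^2=T_{D-1}/k. \tag{1}$$
Let $A=96(\alpha+1)$ and $S_0=1$. For $1\le j<D$, let $S_j$ be the integer power of two in $[AT_j,2AT_j)$. For large $k$, each $S_j$ divides $S_{j-1}$. Hence
$$\beta_1(\theta)=\theta,\qquad\beta_{D+1-j}(\theta)=S_j\lfloor\theta/S_j\rfloor\quad(1\le j<D) \tag{2}$$
is a design. The following rule scores an item.

> **Algorithm 1: Nested Rounding**
>
> 1. For $0\le j<D$, let $\hat r_j$ be the fraction of ratings in $\{1,\dots,D-j\}$.
> 2. Set $\hat\theta_0=\hat r_0$.
> 3. For $j=1,\dots,D-1$, let $\hat\theta_j$ be a point of $\hat r_j+S_j\mathbb Z$ nearest to $\hat\theta_{j-1}$.
> 4. Return $[\hat\theta_{D-1}]_0^1$.

### 3.4 Discussion

*The price of monotonicity.* To reach Kendall error $\varepsilon$ with five stars, a monotone rule needs order $\varepsilon^{-2}$ ratings per item. An unrestricted rule needs $\varepsilon^{-16/15}$, up to logarithms. By Theorem 3.1(b) and (c), any improvement on the optimal averaging system requires both a nonmonotone rule and a design that is not likelihood ratio ordered.

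*How many levels are enough.* The constant in the upper bound of Theorem 3.2 is uniform over $D\le k$. With $D=\lceil\log_2\log_2k\rceil$, the Kendall error is $O(\sqrt{\log k}/k)$. One short scale therefore comes within a factor $O(\sqrt{\log k})$ of the $k$ coordinated binary scales of [3].

## 4 Implementation with noisy raters

A design can be implemented by randomizing the question, as in [1]. Model a question by thresholds $U_1\le\dots\le U_D$, drawn from a distribution $H$ independently for each rating. The rater experiences $\theta+\sigma Z$, with fresh noise $Z$, and reports the number of thresholds at or below that experience. The platform stores only the answer.

When $\sigma=0$, every right-continuous design arises in this way: take $U_j=\inf\{\theta:\beta_j(\theta)\ge V\}$ for a single uniform variable $V$. When $\sigma>0$, noise smooths the jumps in (2), so a different design is needed.

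**Theorem 4.1.** *Let $g\equiv1$ and $D\ge3$. There is a constant $K$ such that, uniformly over $K\sqrt{(\log k)/k}\le\sigma\le1$,*
$$\inf_{H,F}\mathcal E_k=\Theta\big((\sigma/k)^{\alpha/2}\big).$$
*The lower bound holds even if the rule also sees the thresholds behind every rating.*

The proof is in Appendix A.8. It uses two rare middle answers whose probabilities oscillate a quarter period apart. This design does not depend on $k$.

Noisy raters still induce a design in the sense of Section 3.1. Binary systems and monotone rules therefore remain subject to Theorem 3.1, and need at least of order $1/\sigma$ times as many ratings for the same error.

**Limitations.** All results are asymptotic. The constants in Theorems 3.2 and 4.1 are not optimized, and their designs require finely calibrated questions. Design (2) is tuned to $k$. We do not treat adaptive questions, score-dependent matching or strategic raters.

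## References

[1] N. Garg and R. Johari. Designing optimal binary rating systems. AISTATS, 2019. arXiv:1806.06908.

[2] N. Garg and R. Johari. Designing informative rating systems: Evidence from an online labor market. arXiv:1810.13028.

[3] L. Shan, A. Sun and J. Wang. Two is better than one: Optimizing binary rating scales for online platforms. arXiv:2611.23626.

[4] O. Villemaud, S. Sankagiri and M. Grossglauser. Ranking items from discrete ratings: The cost of unknown user thresholds. arXiv:2510.01871.

[5] S. Ganzfried and F. Yusuf. Optimal number of choices in rating contexts. arXiv:1605.06588.

[6] S. Xu, J. Zhang and J. Wang. When less is more: Binary feedback can outperform ordinal comparisons in ranking recovery. arXiv:2507.01613.

[7] R. Hu, H.-S. Ahn and S. Jasin. Designing customer feedback for subscription boxes. arXiv:2610.34726.

[8] H. Chen and P. K. Varshney. Performance limit for distributed estimation systems with identical one-bit quantizers. *IEEE Trans. Signal Processing*, 2010.

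[9] S. Kar, H. Chen and P. K. Varshney. Optimal identical binary quantizer design for distributed estimation. arXiv:1205.6907.

[10] V. Vaishampayan and S. Costa. Curves on a sphere, shift-map dynamics, and error control for continuous alphabet sources. *IEEE Trans. Information Theory*, 2003.

[11] A. Mathis, A. Herz and M. Stemmler. Resolution of nested neuronal representations can be exponential in the number of neurons. *Physical Review Letters*, 2012.

[12] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[13] D. Chazan, M. Zakai and J. Ziv. Improved lower bounds on signal parameter estimation. *IEEE Trans. Information Theory*, 1975.

[14] P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *J. Royal Statistical Society B*, 1977.

## Appendix A Proofs

Sections A.1–A.3 prove Theorem 3.1, and Section A.4 proves Corollary 3.1. Section A.5 relates ranking to estimation. Sections A.6 and A.7 prove Theorem 3.2, and Section A.8 proves Theorem 4.1.

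Define the increasing bijection $\Psi:[0,D]\to[0,\pi D]$ by
$$\Psi(j+t)=j\pi+2\arcsin\sqrt t\qquad(j=0,\dots,D-1,\ \ t\in[0,1]).$$
We will use the identity
$$\int_0^\infty s^{\alpha-1}\,2\Phi(-bs)\,ds=\frac{\mathbb E|Z|^\alpha}{\alpha b^\alpha}\qquad(b>0). \tag{3}$$

### A.1 Upper bound in Theorem 3.1

**Lemma A.1.** *If $Q$ is continuously differentiable and $Q'>0$, then $\beta^Q$ with the average rating satisfies*
$$(D^2k)^{\alpha/2}\mathcal E_k\to c_\alpha\int_0^1\lambda^{\alpha+1}(Q')^{-\alpha}.$$

*Proof.* Substituting $\theta_1=\theta+s/\sqrt k$ and $\theta_2=\theta$ gives
$$k^{\alpha/2}\mathcal E_k=\int_0^1\!\!\int_0^{(1-\theta)\sqrt k}s^{\alpha-1}\,(h\bar P_k)\big(\theta+s/\sqrt k,\theta\big)\,ds\,d\theta. \tag{4}$$
Under $\beta^Q$ we have $\Psi(\mu)=\pi DQ$, and each score is an integer plus a binomial proportion.

Fix $s$, and fix $\theta$ with $DQ(\theta)\notin\mathbb Z$. By the central limit theorem and the delta method, $\sqrt{kg(\theta)}\,(\Psi(x_k)-\Psi(\mu))$ is asymptotically standard normal for each of the two items. Hence
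$$\bar P_k(\theta+s/\sqrt k,\theta)\to2\Phi\big(-s\pi DQ'(\theta)\sqrt{g(\theta)/2}\big).$$

For Bernoulli parameters $a,t$, Jensen's inequality gives
$$\mathrm{KL}(a\|t)\ge-2\log\Big(\sqrt{at}+\sqrt{(1-a)(1-t)}\Big)=-2\log\cos\frac{\Psi(a)-\Psi(t)}2\ge\frac{(\Psi(a)-\Psi(t))^2}4 .$$
Chernoff's bound then gives $\Pr(|\Psi(x_k)-\Psi(\mu)|\ge v)\le2e^{-n_kv^2/4}$ for every item. Since $Q'$ and $g$ are bounded below, $\bar P_k(\theta+s/\sqrt k,\theta)\le8e^{-bs^2}$ for large $k$, with $b>0$ independent of $k,\theta,s$. Dominated convergence and (3) finish the proof. ∎

With $Q'\propto\lambda+\eta$, the integral in the lemma is at most $(\int\lambda)(\eta+\int\lambda)^\alpha$. Let $\eta\downarrow0$, or take $\eta=0$ if $\lambda>0$. When $g\equiv1$, these systems belong to all three classes. This proves the upper bound.

### A.2 How fast a score can respond to quality

A *tail vector* $t$, with $1\ge t_1\ge\dots\ge t_D\ge0$, specifies a rating distribution. Write $\mathbb E_t$ for expectation over $k$ independent ratings from it.

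**Lemma A.2.** *Fix $\gamma\in(0,\frac12)$. There are increasing functions $\psi_k$ on $[0,1]$, with $\psi_k(0)=0$ and $\psi_k(1)\to\pi$, such that the following holds. For every monotone $f:\{0,\dots,D\}^k\to[\gamma,1-\gamma]$ and all tail vectors $a\le b$,*
$$\Phi^{-1}(\mathbb E_bf)-\Phi^{-1}(\mathbb E_af)\le\sqrt k\sum_{j=1}^D\big(\psi_k(b_j)-\psi_k(a_j)\big).$$

*Proof.* The function $u(t)=\mathbb E_tf$ is a polynomial. Let $y^{i\to j}$ be $y$ with its $i$th entry set to $j$. Raising $t_j$ moves probability from level $j-1$ to level $j$, so
$$\partial_ju=\sum_{i=1}^k\mathbb E_t\big[f(y^{i\to j})-f(y^{i\to j-1})\big].$$
Suppose $0<t_j<1$. By monotonicity and independence, the $i$th term is at most
$$\mathbb E_t[f\mid y_i\ge j]-\mathbb E_t[f\mid y_i<j]=\frac{\operatorname{Cov}_t(f,\mathbf 1\{y_i\ge j\})}{t_j(1-t_j)} .$$
Let $Y$ be the binomial count $\#\{i:y_i\ge j\}$, standardized to mean zero and variance one. Summing over $i$ gives
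$$\partial_ju\le\sqrt{\frac{k}{t_j(1-t_j)}}\;\mathbb E_t[fY].$$

Let $\epsilon_k(t_j)\le2$ be the Wasserstein-1 distance between $Y$ and $Z$. For fixed $t_j$ it tends to zero, by the central limit theorem and uniform integrability. Put $v=-\Phi^{-1}(u)$. Since $0\le f\le1$ and $\mathbb E(Z-v)_+=\Phi'(v)-vu$,
$$\mathbb E_t[fY]\le\mathbb E(Y-v)_++vu\le\Phi'(v)+\epsilon_k(t_j).$$
Also $\Phi'(v)\ge\iota:=\Phi'(\Phi^{-1}(\gamma))$. Therefore $\partial_j\Phi^{-1}(u)$ is at most $\sqrt k$ times the value at $t_j$ of the integrand in
$$\psi_k(x)=\int_0^x\frac{1+\epsilon_k(s)/\iota}{\sqrt{s(1-s)}}\,ds .$$
Dominated convergence gives $\psi_k(1)\to\pi$. Now integrate along the segment from $a$ to $b$. It consists of tail vectors, and in its interior every coordinate that changes lies in $(0,1)$. ∎

**Lemma A.3.** *Take a sequence of systems in class (a), (b) or (c) with $\mathcal E_k\to0$, and fix $\eta\in(0,1)$. For all large $k$, there are a nondecreasing $z:[0,1]\to[0,(1+\eta)\pi D]$ and a set $B$ of measure at most $\eta$ such that*
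$$\bar P_k(\theta_1,\theta_2)\ge2\Phi\Big(-\sqrt{kg(\theta_1)/2}\,\big(z(\theta_1)-z(\theta_2)\big)\Big)-\eta \tag{5}$$
*whenever $\theta_1>\theta_2$ and $\theta_1\notin B$.*

*Proof.* **Class (b).** Take $\gamma=\eta/8$, $z=\sum_j\psi_k(\beta_j)$ and $B=\emptyset$. Put $\Delta=\sqrt k\,(z(\theta_1)-z(\theta_2))$.

For $u\in(0,1)$, let $f_u=\mathbf 1\{F>v\}+\vartheta\mathbf 1\{F=v\}$, with $v$ and $\vartheta\in[0,1]$ chosen so that $\mathbb E_{\theta_2}f_u=u$. Each $f_u$ is monotone. At a rating sequence with score $x$,
$$\int_0^1f_u\,du=\Pr(x_k(\theta_2)<x)+\tfrac12\Pr(x_k(\theta_2)=x).$$
Hence $\int_0^1\mathbb E_{\theta_1}f_u\,du=1-\bar P_k/2$. Lemma A.2, applied to $\gamma+(1-2\gamma)f_u$, gives
$$(1-2\gamma)\,\mathbb E_{\theta_1}f_u\le\Phi\big(\Phi^{-1}(\gamma+(1-2\gamma)u)+\Delta\big). \tag{6}$$
Integrating over $u$ gives
$$(1-2\gamma)^2(1-\bar P_k/2)\le\mathbb E\,\Phi(Z+\Delta)=\Phi(\Delta/\sqrt2).$$
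Thus $\bar P_k\ge2\Phi(-\Delta/\sqrt2)-8\gamma$, which is (5).

**Class (c).** Extend $p_j(\theta_1)/p_j(\theta_2)$ to a nondecreasing function on all levels. Its product over the $k$ ratings, with $0\cdot\infty=0$, is a monotone version of the likelihood ratio. By the Neyman–Pearson lemma, $\mathbb E_{\theta_1}f_u$ is at most the power of a threshold test of size $u$ based on this product. That test is monotone, so (6) holds for every rule. The rest is as in class (b).

**Class (a).** Take $z=(1+\eta)\Psi(\mu)$. Let $v(\theta)$ be the variance of one rating, and write $\mu_i,v_i$ for the values at $\theta_i$. If $\mu=j+t$ with $j$ an integer and $t\in[0,1]$, then $\mathbb E(y-j)(y-j-1)\ge0$ gives $v\ge t(1-t)$.

Let $d=\Psi(\mu_1)-\Psi(\mu_2)$. We claim that, if $d<\pi$,
$$\mu_1-\mu_2\le\tan(d/2)\,(\sqrt{v_1}+\sqrt{v_2}). \tag{7}$$
If $\mu_i=j+\sin^2a_i$ for the same integer $j$, with $a_i\in[0,\pi/2]$, this follows from
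$$\sin^2a_1-\sin^2a_2=\tan(a_1-a_2)\,(\sin a_1\cos a_1+\sin a_2\cos a_2).$$
Otherwise exactly one integer lies strictly between the means. Apply the identity on each side of that integer and add.

Choose $d_0\in(0,\pi)$ so that $2\tan(d/2)\le(1+\eta)d$ for $d\le d_0$. If $d>d_0$, the right side of (5) is negative for large $k$, so assume $d\le d_0$. The difference of the two scores has variance at least $(v_1+v_2)/(kg(\theta_1))$. By (7), its mean divided by its standard deviation is at most $(1+\eta)d\sqrt{kg(\theta_1)/2}$.

This difference is a sum of independent terms of size $O(1/k)$. By the Berry–Esseen theorem, its normal approximation has error at most $C/\sqrt{kv_1}$. So (5) holds with $B=\{\theta:kv(\theta)\le b\}$, for a sufficiently large $b=b(\eta)$.

It remains to bound the measure of $B$. For $\theta\in B$, let $j(\theta)$ be an integer nearest to $\mu(\theta)$. By Chebyshev's inequality, all the item's ratings equal $j(\theta)$ with probability at least $(1-4b/k)^k\ge e^{-5b}$ for large $k$. Suppose $|B|>\eta$. Then a subset of measure at least $\eta/(D+1)$ has a common $j(\theta)$, and every pair in it ties with probability at least $e^{-10b}$. Since $w>0$ almost everywhere, its integral over sets of a given positive area is bounded away from zero. So $\mathcal E_k$ exceeds a positive number independent of $k$, which is impossible for large $k$. ∎

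### A.3 Lower bound in Theorem 3.1

Take any sequence of systems in the class. Pass to a subsequence on which $k^{\alpha/2}\mathcal E_k$ tends to its lower limit $\mathcal L$, which we may assume is finite. Apply Lemma A.3 with $\eta=\eta_k\to0$ sufficiently slowly.

Split $[0,1]$ into $N$ equal closed intervals $J_i$. Let $h_i$ be the minimum of $h$ over pairs in $J_i$, let $g_i=\max_{J_i}g$, and let $d_i$ be the increment of $z$ across $J_i$. Along a further subsequence, $d_i\to d_i^*$, with $\sum_id_i^*\le\pi D$.

Let $u=s/\sqrt k<1/N$. Since $z$ is nondecreasing,
$$\int_{\theta,\theta+u\in J_i}\big(z(\theta+u)-z(\theta)\big)\,d\theta\le ud_i .$$
The function $x\mapsto2\Phi(-x)$ is convex, decreasing and at most one on $[0,\infty)$. So (5) and Jensen's inequality give
$$\int_{\theta,\theta+u\in J_i}\bar P_k(\theta+u,\theta)\,d\theta\ge\Big(\frac1N-u\Big)\,2\Phi\Big(-\frac{sd_i\sqrt{g_i/2}}{1/N-u}\Big)-2\eta_k .$$
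Insert this into (4), keeping only $s\le s_0$. Let $k\to\infty$ and then $s_0\to\infty$. By (3) and Hölder's inequality,
$$\mathcal L\ge\frac{\mathbb E|Z|^\alpha}{\alpha}\sum_{i:\,h_i>0}\frac{h_i}N\Big(\frac{\sqrt2}{Nd_i^*\sqrt{g_i}}\Big)^\alpha\ge\frac{c_\alpha}{D^\alpha}\Big(\frac1N\sum_i\big(h_ig_i^{-\alpha/2}\big)^{1/(\alpha+1)}\Big)^{\alpha+1}.$$
As $N\to\infty$, the last average tends to $\int\lambda$. This proves Theorem 3.1. ∎

### A.4 Proof of Corollary 3.1

Put $g_i=g(s_i)$. By [1, Theorem 3.1 and Lemma 3.1], the levels of $\beta_M$ satisfy $0=t_0<\dots<t_{M-1}=1$, and the quantities
$$\inf_a\{g_{i-1}\mathrm{KL}(a\|t_{i-1})+g_i\mathrm{KL}(a\|t_i)\}$$
have a common value $r$.

Let $d_i=\Psi(t_i)-\Psi(t_{i-1})$. With both weights equal to one, the infimum is $-2\log\cos(d_i/2)$. The infimum is monotone in the weights, so
$$r=-2\tilde g_i\log\cos(d_i/2)\qquad\text{for some }\tilde g_i\in[g_{i-1},g_i].$$
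Since $\sum_id_i=\pi$, some $d_i$ is at most $\pi/(M-1)$, and so $r\to0$. It follows that $d_i=(2+o(1))\sqrt{r/\tilde g_i}$ uniformly in $i$. Hence
$$\frac{\Psi(t_i)}\pi=\frac{\sum_{l=1}^i\tilde g_l^{-1/2}}{\sum_{l=1}^{M-1}\tilde g_l^{-1/2}}+o(1).$$
Replacing $\tilde g_l$ by $g_l$ changes each sum by at most $g(0)^{-1/2}$, while the denominator is at least $M-1$. For $\theta$ in the $i$th step,
$$\frac1M\sum_{l=1}^ig_l^{-1/2}=\int_0^\theta g^{-1/2}\,dq_M .$$
Integration by parts shows that this converges uniformly to $\int_0^\theta g^{-1/2}dq$. This proves the convergence.

For Kendall's $\tau$ and Spearman's $\rho$, the steps have equal length [1] and $h$ is constant. Thus $Q'\propto g^{-1/2}$, and Lemma A.1 gives the constant $c_\alpha h(\int g^{-1/2})^\alpha$. The optimal constant is $c_\alpha h(\int g^{-\alpha/(2\alpha+2)})^{\alpha+1}$. By Jensen's inequality, it is strictly smaller unless $g$ is constant. Finally, when $\alpha=1$, Lemma A.1 with $Q(\theta)=\theta$ also gives $c_1h\int g^{-1/2}$. ∎

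### A.5 Ranking and estimation

From now on, $g\equiv1$ and $k$ is large. Fix an interval $J$ of positive length such that $h$ is bounded away from zero on pairs in $J$. For an estimator $\hat\theta$, write $R(\theta)=\mathbb E_\theta|\hat\theta-\theta|$.

**Lemma A.4.** *(i) Using an estimator $\hat\theta$ as the score gives $\mathcal E_k\le C\sup_\theta\mathbb E_\theta|\hat\theta-\theta|^\alpha$. (ii) Every rule yields an estimator with $\int_JR\le C\mathcal E_k^{1/\alpha}$. The constants depend only on $w$.*

*Proof.* (i) If two items at distance $u$ are tied or misordered, one of their estimates errs by at least $u/2$. Now use
$$\int_0^\infty u^{\alpha-1}\Pr\nolimits_\theta(|\hat\theta-\theta|\ge u/2)\,du=\frac{2^\alpha}{\alpha}\,\mathbb E_\theta|\hat\theta-\theta|^\alpha .$$

(ii) Discard the items outside $J$, and rescale $J$ to $[0,1]$. Let $(\theta,x)$ and $(\theta',x')$ be the qualities and scores of two independent items. Define $\hat\theta=\Pr(x'\le x\mid x)$, and condition on $(\theta,x)$.

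If $\hat\theta\ge\theta$, the event $\{\theta'>\theta,\ x'\le x\}$ has probability at least $\hat\theta-\theta$. Otherwise, the event $\{\theta'<\theta,\ x'>x\}$ has probability at least $\theta-\hat\theta$. Since $\theta'$ is uniform, in both cases
$$\mathbb E\big[|\theta'-\theta|^{\alpha-1}\mathbf 1\{(\theta'-\theta)(x'-x)\le0\}\,\big|\,\theta,x\big]\ge|\hat\theta-\theta|^\alpha/\alpha .$$
The expectation of the left side is at most $C\mathcal E_k$. Jensen's inequality finishes the proof. ∎

Define $\xi(\theta)=(\sqrt{kp_j(\theta)})_{j=0}^D$. The next lemma is Le Cam's two-point bound.

**Lemma A.5.** *If $\|\xi(\theta)-\xi(\theta')\|^2\le k$, then every estimator satisfies*
$$|\theta-\theta'|\le2\big(R(\theta)+R(\theta')\big)\exp\big(2\|\xi(\theta)-\xi(\theta')\|^2\big).$$

*Proof.* Let $P,P'$ be the laws of the $k$ ratings, and let $d=\|\xi(\theta)-\xi(\theta')\|$. The triangle inequality gives $R(\theta)+R(\theta')\ge|\theta-\theta'|\sum\min(P,P')$. By Cauchy–Schwarz,
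$$\sum\min(P,P')\ge\tfrac12\Big(\sum\sqrt{PP'}\Big)^2=\tfrac12\Big(1-\frac{d^2}{2k}\Big)^{2k}\ge\tfrac12e^{-2d^2}.\qquad∎$$

We also use Bernstein's inequality. If $\hat r$ is the frequency in $k$ independent trials of an event of probability $r\le S$, then
$$\Pr(|\hat r-r|\ge t)\le2\exp\Big(-\frac{kt^2}{2S+2t/3}\Big),\qquad\mathbb E|\hat r-r|^\alpha\le C_\alpha\big((S/k)^{\alpha/2}+k^{-\alpha}\big). \tag{8}$$

### A.6 Upper bound in Theorem 3.2

Under (2), $\hat r_0$ has mean $r_0=\theta$. For $j\ge1$, $\hat r_j$ has mean $r_j=\theta\bmod S_j$. Put $e_j=\hat r_j-r_j$.

Suppose that $|e_{j-1}|<S_j/4$ and $|e_j|<S_j/4$ for all $1\le j<D$. The point $\theta+e_j$ belongs to $\hat r_j+S_j\mathbb Z$, and its distance from $\theta+e_{j-1}$ is less than $S_j/2$. By induction, $\hat\theta_j=\theta+e_j$ for every $j$.

Both $r_{j-1}$ and $r_j$ are at most $S_{j-1}$. By (1), $kS_j^2/S_{j-1}\ge A\ell/2$. So by (8), each of the assumed inequalities fails with probability at most
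$$2\exp\Big(-\frac{kS_j^2}{48S_{j-1}}\Big)\le2k^{-\alpha-1}.$$
The returned score $\hat\theta$ lies in $[0,1]$, and therefore
$$\mathbb E_\theta|\hat\theta-\theta|^\alpha\le\mathbb E|e_{D-1}|^\alpha+4Dk^{-\alpha-1}=O(\delta_k^\alpha).$$
The last step uses (8), (1) and $\delta_k\ge1/k$. Its constant is uniform over $D\le k$. Lemma A.4(i) completes the proof. ∎

### A.7 Lower bound in Theorem 3.2

The case $D=1$ is contained in Theorem 3.1(c), so let $D\ge2$. Fix any design. All the $\beta_j$ move in the same direction, so
$$|p_j(\theta)-p_j(\theta')|\le|\mu(\theta)-\mu(\theta')|\qquad\text{for all }j. \tag{9}$$
Set
$$m=k\delta_k=\sqrt{kT_{D-1}},\qquad X=\lceil m^{3/2}\rceil,\qquad\Lambda=\sqrt{\frac{\log m}{8(D+1)}} .$$
Then $\Lambda=\Theta(\sqrt\ell)$, $X=o(m^2/\ell)$ and $X=o(\sqrt k)$.

Partition $[0,X)$ into *short* intervals of length $1$, and $[X,\infty)$ into *long* intervals of length $\Lambda\ge1$. A *cell* is a product of $D+1$ of these intervals. We show that the path $\xi$ meets few cells, and that an estimator can be accurate on only a small set of items in each.

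**Lemma A.6.** *The set $\xi([0,1])$ meets $O(1/\delta_k)$ cells.*

*Proof.* For $1\le j\le D$, let $\nu_j$ be the number of intervals meeting $[0,\sqrt{kT_{j-1}}]$. Then $\nu_D\le m+1=O(T_{D-1}/\delta_k)$. For $j<D$, (1) gives
$$\sqrt{kT_{j-1}/\ell}=T_{j-1}/T_j\ge T_{D-2}/T_{D-1}=m^2/\ell\ge X .$$
Thus $\sqrt{kT_{j-1}}\ge X$ and $\nu_j=O(T_{j-1}/T_j)$. The product telescopes:
$$\prod_{j=i+1}^D\nu_j=O(T_i/\delta_k)\qquad(0\le i<D). \tag{10}$$

For each item, sort its probabilities as $p_{(0)}\ge\dots\ge p_{(D)}$. Let $i$ be the largest $j\ge1$ with $p_{(j)}>T_{j-1}$, and let $i=0$ if there is none. There are $O(1)$ choices of $i$ and of the sorting permutation, so we may count cells with both fixed.

*Case $i=D$.* Group the items by $\lfloor\mu/\delta_k\rfloor$. There are $O(1/\delta_k)$ groups. All probabilities exceed $T_{D-1}$. By (9), within a group each coordinate of $\xi$ varies by at most $\sqrt k\,\delta_k/\sqrt{T_{D-1}}=1$. So each group meets $O(1)$ cells.

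*Case $1\le i<D$.* Group the items by $\lfloor\mu/T_i\rfloor$. There are $O(1/T_i)$ groups. The largest $i+1$ coordinates of $\xi$ exceed $\sqrt{kT_{i-1}}$, so they lie in long intervals. Within a group, they vary by at most $\sqrt k\,T_i/\sqrt{T_{i-1}}=\sqrt\ell$. Each therefore meets $O(1)$ intervals. For $j>i$ we have $p_{(j)}\le T_{j-1}$, so (10) bounds the choices for the remaining coordinates by $O(T_i/\delta_k)$.

*Case $i=0$.* By (10), there are $O(1/\delta_k)$ choices of intervals for the $D$ smallest coordinates. Fix one such choice. Since $\|\xi\|^2=k$, two items with this choice satisfy
$$|\xi_{(0)}-\xi'_{(0)}|\le\sum_{j\ge1}|\xi_{(j)}-\xi'_{(j)}|\,\frac{\xi_{(j)}+\xi'_{(j)}}{\xi_{(0)}+\xi'_{(0)}}\le D\Lambda .$$
Also $\xi_{(0)}\ge\sqrt{k/(D+1)}\ge X$. So the largest coordinate meets $O(1)$ intervals.

Each case contributes $O(1/\delta_k)$ cells. ∎

**Lemma A.7.** *Suppose an estimator has $\delta:=|J|^{-1}\int_JR\le\delta_k$. Then there is a set $G\subseteq J$, of measure at least $|J|/2$, such that any $\theta,\theta'\in G$ with $\xi(\theta),\xi(\theta')$ in the same cell satisfy $|\theta-\theta'|\le C\delta$.*

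*Proof.* Put $\omega=\delta_k\sqrt m$, so that $k\omega\le X$. Extend $\mu$ by its endpoint values outside $[0,1]$. Then
$$\int_{\mathbb R}\big(\mu(\theta+\omega)-\mu(\theta-\omega)\big)\,d\theta\le2D\omega .$$
Let $G$ consist of the $\theta\in J$ with
$$R(\theta)\le4\delta\qquad\text{and}\qquad\mu(\theta+\omega)-\mu(\theta-\omega)\le8D\omega/|J| .$$
By Markov's inequality, $|G|\ge|J|/2$.

Let $\theta,\theta'\in G$ share a cell. Then $\|\xi(\theta)-\xi(\theta')\|^2\le(D+1)\Lambda^2=\frac18\log m$. Lemma A.5 gives
$$|\theta-\theta'|\le16\,\delta\,m^{1/4}\le\omega$$
for large $k$. By (9) and the definition of $G$, it follows that $|p_j(\theta)-p_j(\theta')|\le C\omega$ for all $j$.

A coordinate of $\xi$ in a long interval therefore differs between the two items by at most $Ck\omega/X\le C$. A coordinate in a short interval differs by at most $1$. So in fact $\|\xi(\theta)-\xi(\theta')\|=O(1)$. A second application of Lemma A.5 gives $|\theta-\theta'|\le C\delta$. ∎

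For any estimator, either $\delta>\delta_k$, or the two lemmas give $|J|/2\le C\delta/\delta_k$. In both cases $\delta\ge c\delta_k$. By Lemma A.4(ii), every rule has $\mathcal E_k\ge c\delta_k^\alpha$. Neither the constant nor the required size of $k$ depends on the design. This proves Theorem 3.2. ∎

### A.8 Proof of Theorem 4.1

**Upper bound.** Define
$$G_1(v)=\Phi(v)+\frac\sigma{10}e^{-v^2}\Big(1+\cos\frac v\sigma\Big),\qquad G_2(v)=\Phi(v),\qquad G_3(v)=\Phi(v)-\frac\sigma{10}e^{-v^2}\Big(1+\sin\frac v\sigma\Big),$$
and let $G_j=G_3$ for $j>3$. Each perturbation has derivative at most $(1+4|v|)e^{-v^2}/10<\Phi'(v)$ in absolute value. So $G_1\ge G_2\ge G_3$ are distribution functions. Take $U_j=G_j^{-1}(V)$ with $V$ uniform.

Then $\beta_j(\theta)=\mathbb E\,G_j(\theta+\sigma Z)$. With $\kappa=1+2\sigma^2$, Gaussian integration gives
$$\beta_2(\theta)=\Phi\Big(\frac\theta{\sqrt{1+\sigma^2}}\Big),\qquad p_1(\theta)+\mathrm ip_2(\theta)=\sigma b(\theta)\Big(1+\mathrm i+e^{-1/(2\kappa)}e^{\mathrm i\theta/(\kappa\sigma)}\Big),$$
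where $b(\theta)=e^{-\theta^2/\kappa}/(10\sqrt\kappa)$. Uniformly in $\sigma\le1$, the functions $b$ and $\beta_2'$ are bounded away from zero on $[0,1]$, and $b$ is bounded and Lipschitz. Also $p_1,p_2\le\sigma$.

Let $\hat\beta_2,\hat p_1,\hat p_2$ be the empirical frequencies, and let $e_0,e_1,e_2$ be their absolute errors. Let $\hat\theta_0\in[0,1]$ minimize $|\beta_2(\cdot)-\hat\beta_2|$, so that $|\hat\theta_0-\theta|\le Ce_0$. Put
$$\zeta=e^{1/(2\kappa)}\Big(\frac{\hat p_1+\mathrm i\hat p_2}{\sigma b(\hat\theta_0)}-1-\mathrm i\Big).$$
Then
$$|\zeta-e^{\mathrm i\theta/(\kappa\sigma)}|\le C\big(e_0+(e_1+e_2)/\sigma\big).$$
The angle between $\zeta$ and a unit complex number is at most $\pi$ times their distance, with $\arg0=0$. Hence the lattice $\kappa\sigma(\arg\zeta+2\pi\mathbb Z)$ contains a point $\theta^*$ with
$$|\theta^*-\theta|\le C(\sigma e_0+e_1+e_2).$$

Let the score $\hat\theta$ be the lattice point nearest to $\hat\theta_0$, clipped to $[0,1]$. That lattice point is $\theta^*$ unless $\max_ie_i\ge c\sigma$. By Hoeffding's inequality, the exception has probability at most $6e^{-2c^2k\sigma^2}\le6k^{-\alpha}$ when $K$ is large. By (8), and since $1/k\le\sigma\le1$,
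$$\mathbb E_\theta|\hat\theta-\theta|^\alpha\le C\big((\sigma^2/k)^{\alpha/2}+(\sigma/k)^{\alpha/2}+k^{-\alpha}\big)\le C(\sigma/k)^{\alpha/2}.$$
Lemma A.4(i) gives the upper bound.

**Lower bound.** First fix the thresholds $U$. The Fisher information of one rating is
$$I_U(\theta)=\sigma^{-2}\,\mathbb E\big[\mathbb E(Z\mid y)^2\big]\le\sigma^{-2}.$$
Let $\sigma d$ be the distance from $\theta$ to the nearest threshold, and suppose $d\ge1$. A single answer covers the event $|Z|<d$. Since $\mathbb EZ=0$, that answer contributes at most $\mathbb E[|Z|;|Z|\ge d]^2/\Pr(|Z|<1)$ to the expectation above. The other answers together contribute at most $\mathbb E[Z^2;|Z|\ge d]$.

Thus $I_U(\theta)\le C\sigma^{-2}e^{-d^2/4}$ for all $d\ge0$. As there are only $D$ thresholds, $\int_0^1I_U\le C/\sigma$.

Let $p^U(\theta)$ be the rating distribution given $U$. By Cauchy–Schwarz,
$$\big\|\sqrt{p^U(\theta+t)}-\sqrt{p^U(\theta)}\big\|^2\le\frac t4\int_\theta^{\theta+t}I_U .$$
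Squared Hellinger distance is jointly convex. Averaging over $U\sim H$ and integrating over $\theta$ therefore gives
$$\int_0^{1-t}\|\xi(\theta+t)-\xi(\theta)\|^2\,d\theta\le Ckt^2/\sigma .$$
Take $t=\sqrt{\sigma/k}$. By Markov's inequality, there is a set of $\theta$ of measure at least $|J|/4$ on which $\theta,\theta+t\in J$ and $\|\xi(\theta+t)-\xi(\theta)\|=O(1)$. Lemma A.5 gives $\int_JR\ge ct$ for every estimator. Lemma A.4(ii) then gives $\mathcal E_k\ge c(\sigma/k)^{\alpha/2}$.

If the rule also sees the thresholds, each observation is a pair $(U,y)$. The squared Hellinger distance between the laws of such pairs equals the $H$-average just bounded. The proofs of Lemmas A.4 and A.5 apply unchanged to these observations, so the same lower bound holds. ∎
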